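# Counting the Equilibria of Repeated Games: Bargaining and Boltzmann Phases

Claude

*Autonomous unpublished manuscript*

## Abstract

The folk theorem allows a repeated game a continuum of equilibrium payoffs. Predictive Game Theory suggests asking how much probability each of them receives when a prior over strategies is conditioned on equilibrium. We answer this for finite stage games that have a feasible, strictly individually rational payoff.

First consider $T$ repetitions, with each player allowed a total regret $K_T$, where $K_T\to\infty$ and $K_T=o(T)$. Under the uniform distribution on pure equilibria there are two phases. In one, payoffs concentrate on an explicit set of weakly efficient bargaining outcomes, which for generic games is a single efficient point. In the other, the frequencies of play converge to an explicit Boltzmann distribution over a weighted sum of utilities. The result for the first phase also holds for a class of priors over behavior strategies that includes the entropic prior.

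We then count exact subgame-perfect equilibria in pure strategies with recall $k\to\infty$, under limit-of-means payoffs. For two players, and under an explicit entropy condition, payoffs again concentrate on a bargaining solution. In every Prisoner's Dilemma in which mutual cooperation uniquely maximizes total payoff, almost all pure equilibria of either kind cooperate almost all the time.

## 1 Introduction

Suppose an analyst must forecast the outcome of a game, knowing only the rules and that play is in equilibrium. Wolpert [1] argued that she should treat this as ordinary inference. She should put a prior on joint strategies, condition on her information, and report the posterior. He called this Predictive Game Theory (PGT). The hope was that it would do for games what the canonical ensemble does for matter.

The canonical ensemble is useful because it concentrates: almost all admissible microstates look alike. For PGT the corresponding question is whether almost all equilibria of a large game look alike. Repeated games are the natural test, and folk theorems are among the topics that [1] leaves for future work. By those theorems, essentially every feasible and individually rational payoff is an equilibrium payoff [2, 3, 4]. They do not say how many equilibria support each payoff.

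This paper does that count, and finds a law of large numbers.

### 1.1 The relation to the folk theorem: a first look

A strategy drawn from the prior can be exploited. Against such opponents player $i$ can earn a definite amount $v_i$ per period, which we call her **aspiration**. An equilibrium that pays her $w<v_i$ must contain threats at exponentially many histories. Over $T$ periods, the prior probability that suitable threats are present is about $\exp(-e^{Tc_i(w)})$, for a function $c_i$ that we compute. This leads to two phases.

* **No feasible payoff exceeds all the aspirations.** The most expensive threat then dominates the count. Almost all equilibria nearly minimize $\max_i c_i(w_i)$, which forces them to the efficient frontier (Theorem 1).
* **Some feasible payoff exceeds all the aspirations.** Threats are then almost free. Almost all pure equilibria have nearly the largest entropy of play compatible with the aspirations, so play has a Boltzmann distribution (Theorem 2).

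These two theorems concern Nash equilibria with $o(T)$ total regret, whose threats need not be credible. Theorem 3 treats exact subgame-perfect equilibria with long bounded recall and limit-of-means payoffs. It needs a joint move that minmaxes all players at once, which always exists for two players, and an entropy condition. The selected payoff maximizes the smallest of the players' large-deviation rates relative to uniformly random play.

None of these results assumes learning, evolution, complexity costs or a bargaining protocol. To our knowledge, the limiting outcome of a uniformly drawn equilibrium was not previously known in either model, even for the Prisoner's Dilemma.

### 1.2 Roadmap

Section 2 sets up the inference problem. Section 3 computes the cost of a threat. Section 4 proves Theorems 1 and 2, and Section 5 proves Theorem 3. Section 6 discusses limitations. An appendix describes earlier work.

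## 2 Preliminaries

### 2.1 Review of the stage game

There are $N\ge2$ players. Player $i$ has a finite move set $X_i$ with $|X_i|\ge 2$, and a utility $u^i:X\to[0,1]$, where $X=\prod_iX_i$. We write $\Delta_{\mathcal X}$ for the product distributions on $X$, and $S$ for Shannon entropy. Inequalities between vectors are coordinatewise.

The **feasible set** $\mathcal F$ is the convex hull of the vectors $u(x)$. A point $w\in\mathcal F$ is **weakly efficient** if no $w'\in\mathcal F$ has $w'>w$. It is **efficient** if no other $w'\in\mathcal F$ has $w'\ge w$.

The game is **generic** if, for every nonempty set $J$ of players, any $|J|+1$ distinct joint moves have affinely independent payoffs in $\mathbb R^J$. This excludes a null set of games.

**Lemma 1:** Suppose that $B=\{w\in\mathcal F:w\ge a\}$ is nonempty and that no $w\in\mathcal F$ has $w>a$. Then all points of $B$ are weakly efficient. In a generic game, $B$ is a single efficient point.

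**Proof:** The first claim is immediate. By separation there is a nonzero $\lambda\ge0$ with $\lambda\cdot w\le\lambda\cdot a$ on $\mathcal F$. Let $J$ be its support. If $E_pu\in B$, then $E_pu^j=a_j$ for $j\in J$, and $p$ is supported on joint moves with $\lambda\cdot u(x)=\lambda\cdot a$. In a generic game there are at most $|J|$ such moves, and their payoffs in $\mathbb R^J$ are affinely independent. So $p$ is determined. The resulting point is efficient, since any feasible point above it lies in $B$. **QED**

### 2.2 Priors and posteriors

Repeat the game $T$ times with perfect monitoring, adding the payoffs. A joint behavior strategy $\sigma$ gives each history of length less than $T$ a **label** in $\Delta_{\mathcal X}$. Under the prior $P$, the labels are independent with a common law $\nu$.

Call $\nu$ **regular** if its support $Q$ contains all pure joint moves and there is a $\kappa$ such that every total-variation ball of radius $r\le1/2$ centered in $Q$ has mass at least $r^\kappa$. There are two main examples:

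* The **counting prior**, for which $\nu$ is uniform on the pure joint moves.
* The **entropic prior** of [1], applied at each history, for which $\nu$ has density proportional to $e^{\alpha S(q)}$.

Define
$$m_i=\min_{q\in Q}\max_{x_i}u^i(x_i,q_{-i}),\qquad \mathcal F_0=\{w\in\mathcal F:w\ge m\}.$$
So $m_i$ is the pure minmax value for the counting prior, and the mixed one for the entropic prior. **We assume throughout that some $w\in\mathcal F$ has $w>m$.**

The analyst's information $\mathscr I_T$ is that no player can raise her expected total payoff by more than $K_T$ by any change of strategy. Here $K_T\to\infty$, as slowly as one likes, and $K_T=o(T)$. As in Radner [5], the slack prevents unraveling from the last period.

Let $W(\sigma)\in\mathcal F$ be the expected payoff per period. We want its law under $P(\cdot\mid\mathscr I_T)$. For the counting prior, this posterior is the uniform distribution on pure equilibria with slack $K_T$.

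### 2.3 Needed mathematical tools

Besides Hoeffding's inequalities and the method of types, we use three published results.

**(1)** (Biggins [6].) Consider a branching random walk with a fixed number, at least two, of children and bounded displacements $\zeta_j$, which may be dependent among siblings. The maximal position in generation $s$, divided by $s$, converges almost surely to $\inf_{\beta>0}\beta^{-1}\ln E\sum_je^{\beta\zeta_j}$.

**(2)** (Talagrand [7].) On a finite product probability space, let
$$d(y,A)=\sup_{a\ge0,\ \|a\|_2=1}\ \inf_{y'\in A}\ \sum_{j:\,y_j\ne y'_j}a_j .$$
Then $P(A)\,P(d(\cdot,A)\ge t)\le e^{-t^2/4}$.

**(3)** (van Aardenne-Ehrenfest and de Bruijn [8].) The de Bruijn graph on the words of length $k$ over $n$ letters has $n^{n^k-k-1}$ spanning trees directed toward any given vertex.

## 3 The cost of a threat

Fix a regular prior and a player $i$. We often omit the index $i$, and write $Y=X_{-i}$. Let $V(h)$ be the largest expected total that she can earn against $\sigma_{-i}$ after history $h$. If her opponents' joint move at $h$ has distribution $q$, then
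$$V(h)=\max_{x_i}\sum_{y\in Y}q(y)\,\bigl[u^i(x_i,y)+V(h,(x_i,y))\bigr].\tag{1}$$
Write $V_s$ for this random variable when $s$ periods remain. Always $sm_i\le V_s\le s$. Put $C_0=4|X|^3$.

### 3.1 Aspirations

**Proposition 1:** The limit $v_i=\lim EV_s/s$ exists. For all $s$, all $a>0$ and all integers $j\ge0$,
$$P(V_s>sv_i+a)\le 2|X|/a,\qquad P(V_s\le EV_s-C_0-j)\le2^{-2^j}.$$

**Proof:** She can play optimally for the first $s$ periods and then optimally for the next $t$. So $EV_{s+t}\ge EV_s+EV_t$. Hence the limit exists and $EV_s\le sv_i$. Also $EV_{s+1}\le EV_s+1$.

The next step adapts an argument of Dekking and Host [9]. Take two moves of player $i$, and let $A_1,A_2$ be the corresponding $q$-averages of continuation values in (1). Then
$$EV_s+1\ge E\max(A_1,A_2)=EV_s+\tfrac12E|A_1-A_2|.$$
Condition on $q$ and on one continuation value whose weight $q(y)$ is at least $1/|Y|$. Jensen's inequality gives $E|A_1-A_2|\ge E|V_s-EV_s|/|Y|$. Thus $E|V_s-EV_s|\le2|Y|$, which proves the first bound.

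Let $F_s(z)=P(V_s\le z)$. If $V_{s+1}\le z$, each of the two moves has a continuation value at most $z$. Hence
$$|Y|^2F_{s+1}(z)\le\bigl(|Y|^2F_s(z)\bigr)^2 .$$
Markov's inequality gives $|Y|^2F_s(EV_s-C_0)\le1/2$ for every $s$. For $j\le s$, start from $s-j$, iterate $j$ times, and use $EV_{s-j}\ge EV_s-j$. For $j>s$ the event is empty. **QED**

For the counting prior, $V_s$ is the maximum of a branching random walk. Tool (1) and Lagrange duality give
$$v_i=\max\{E_pu^i:\ S(p)\ge\ln|X_{-i}|\},\tag{2}$$
where $p$ ranges over all distributions on $X$. Intuitively, there are about $e^{sS(p)}$ plays with frequencies $p$, and random opponents permit each of them with probability $|X_{-i}|^{-s}$.

### 3.2 Holding a player below her aspiration

For $\gamma>0$ define
$$\psi(\gamma)=\min_{q\in Q}\Bigl[S(q_{-i})+\ln\sum_{x_i}e^{\gamma u^i(x_i,q_{-i})}\Bigr].\tag{3}$$
The sum is the player's partition function in the sense of [1]. The function $\psi$ is continuous and nondecreasing, and $\gamma m_i\le\psi(\gamma)\le\gamma m_i+\ln|X|$. The ratio $\psi(\gamma)/\gamma$ decreases strictly from $\infty$ to $m_i$.

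If $v_i>m_i$, let $\gamma_i$ solve $\psi(\gamma_i)=\gamma_iv_i$. Define the **threat cost**
$$c_i(w)=\max\Bigl\{0,\ \sup_{\gamma\ge\gamma_i}[\psi(\gamma)-\gamma w]\Bigr\},\qquad w\ge m_i.\tag{4}$$
If $v_i=m_i$, put $c_i=0$. The function $c_i$ is convex, lower semicontinuous and at most $\ln|X|$, so it is continuous. It decreases strictly on $[m_i,v_i]$ and vanishes exactly when $w\ge v_i$.

The next two propositions show that (4) is the exact exponent.

**Proposition 2:** For $b>\delta>0$ and all large $T$,
$$P\bigl(c_i(V_T/T)\ge b\bigr)\le\exp(-e^{T(b-\delta)}).$$

**Proof:** Unless it is empty, the event is $V_T\le Tw$, where $c_i(w)=b$. Choose $\gamma>\gamma_i$ with $\psi(\gamma)-\gamma w>b-\delta/2$. For a history with $s$ periods left, put $G(h)=e^{s\psi(\gamma)-\gamma V(h)}$.

Let $q$ be as in (1), and let $\pi(x_i)\propto e^{\gamma u^i(x_i,q)}$. Gibbs' variational inequality, followed by (1) and (3), gives
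$$\ln\sum_xe^{-\gamma V(hx)}\ \ge\ S(\pi)+S(q)-\gamma E_{\pi\otimes q}V(hx)\ \ge\ \psi(\gamma)-\gamma V(h).$$
Therefore $G(h)\le\sum_xG(hx)$.

Since $\psi(\gamma)/\gamma<v_i$, there is a $C_1\ge0$ with $EV_s\ge s\psi(\gamma)/\gamma-C_1$ for all $s$. Let $j=\lceil2\log_2T\rceil$ and $A=e^{\gamma(C_0+C_1+j)}$, which is polynomial in $T$. Call $h$ **heavy** if $G(h)>A$. By Proposition 1 this has probability at most $2^{-T^2}$. Terminal histories are not heavy.

If $V_T\le Tw$, the root has $G\ge e^{T(b-\delta/2)}$. Expand $G(h)\le\sum_xG(hx)$ at heavy histories until none remain. This bounds $G$ at the root by $A|X|$ times the number of heavy histories. So some depth contains at least
$$n=\bigl\lceil e^{T(b-\delta/2)}/(A|X|T)\bigr\rceil$$
of them. Histories at the same depth are heavy independently. The probability is therefore at most $T(|X|^T2^{-T^2})^n\le e^{-n}$. **QED**

**Proposition 3:** For $w>m_i$ and $\delta>0$, all large $T$, and all $s\le T$,
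$$P(V_s\le sw+C_0)\ge\exp(-e^{T(c_i(w)+\delta)}).$$

**Proof:** If $w\ge v_i$, Proposition 1 gives probability at least $1/2$. If $|X|^s\le e^{\delta T/2}$, require every label to lie within $T^{-2}$ of a profile that minmaxes $i$. This gives $V_s\le sm_i+1$ and has probability at least $T^{-2\kappa|X|^s}$. So assume $w<v_i$ and $s>\delta T/(2\ln|X|)$.

*Parameters.* Choose $w'\in(m_i,w)$ with $c_i(w')\le c_i(w)+\delta/4$. Put $\mu=w-w'$ and $\rho=\min(\delta/8,1/4)$. Choose $\gamma^+>\gamma_i$ with $\gamma^+\ge2(\ln|X|+1)/\mu$. Let $\Gamma$ be a finite grid in $[\gamma_i,\gamma^+]$ of mesh at most $\rho$ that contains both endpoints. By compactness, some finite $Q_0\subset Q$ attains the minimum in (3) to within $\rho$ for every $\gamma\in[\gamma_i,\gamma^+]$. With $\eta=T^{-1/2}$, define the potential
$$\phi(t,z)=\frac1\eta\ln\sum_{\gamma\in\Gamma}e^{\eta[t\psi(\gamma)-\gamma z]}.$$

*Quotas.* We give real quotas to the histories of a deterministic subtree, starting with $sw'$ at the root. Consider a history with quota $z$ and $t$ periods left. It is a **leaf** if $t=0$ or $z\ge tv_i$, and is **active** otherwise.

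At an active history, let $\bar\gamma$ and $\bar\psi$ be the means of $\gamma$ and $\psi(\gamma)$ under weights proportional to the terms in $\phi(t,z)$. Choose a profile in $Q_0$ that is within $\rho$ of optimal in (3) at $\bar\gamma$, and let $q$ be its marginal on $Y$. Give each child $(x_i,y)$ with $q(y)>0$ the quota $z+d(x_i,y)$, where
$$d(x_i,y)=-u^i(x_i,q)-\frac{\ln q(y)+S(q)}{\bar\gamma}.$$
These increments are bounded independently of $T$. They satisfy
$$\sum_yq(y)\,[u^i(x_i,y)+d(x_i,y)]=0\quad\text{for every }x_i,\qquad \sum_{x_i,y}e^{-\bar\gamma d(x_i,y)}\le e^{\psi(\bar\gamma)+\rho}.\tag{5}$$

*The size of the subtree.* Hoeffding's lemma gives
$$\phi(t-1,z+d)\le\phi(t,z)-\bar\psi-\bar\gamma d+O(\eta).$$
The weights have entropy at most $\ln|\Gamma|$, so
$$t\bar\psi-\bar\gamma z\ \ge\ \max_{\gamma\in\Gamma}[t\psi(\gamma)-\gamma z]-\frac{\ln|\Gamma|}{\eta}\ \ge\ t\psi(\bar\gamma)-\bar\gamma z-\rho t-\frac{\ln|\Gamma|}{\eta}.$$
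The last step uses the first grid point at or above $\bar\gamma$, together with $z<t$. By (5), the sum of $e^\phi$ over the children is at most $e^{\phi(t,z)}$ times
$$\exp\bigl(2\rho+O(\eta)+\ln|\Gamma|/(\eta t)\bigr).$$
At the root, $\phi\le sc_i(w')+o(T)$. Hence at every depth the sum of $e^\phi$ is at most
$$M=\exp\bigl(s(c_i(w')+2\rho)+o(T)\bigr).$$

An active history has $\phi\ge\gamma_i(tv_i-z)>0$. So each depth has at most $M$ active histories. A terminal leaf has $-\gamma^+z\le\phi\le\ln M\le s(\ln|X|+1)$. So its quota is at least $-\mu s/2$.

*The event.* Require the label at each active history to lie within $T^{-2}$ of the chosen profile. Require $V\le tv_i+C_0$ at each nonterminal leaf. These requirements are independent, and together have probability at least
$$T^{-2\kappa TM}\,2^{-|X|TM}\ \ge\ \exp(-e^{T(c_i(w)+\delta)}).$$
When they hold, backward induction with (1) and (5) gives $V(h)\le z+C_0+\mu s/2+t/T$ throughout the subtree. The last term pays for the errors in the labels. At the root this bound is at most $sw+C_0$. **QED**

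## 4 The posterior for a long finite horizon

Put
$$c(w)=\max_ic_i(w_i),\qquad c_*=\min_{\mathcal F_0}c,\qquad \mathcal B=\{w\in\mathcal F_0:c(w)=c_*\}.$$
The game is in the **Boltzmann phase** if some feasible $w$ has $w>v$. Otherwise it is in the **bargaining phase**.

### 4.1 The bargaining phase

**Theorem 1:** Under the assumptions of Section 2.2, for every regular prior and every $\epsilon>0$,
$$P\bigl(\operatorname{dist}(W,\mathcal B)\ge\epsilon\mid\mathscr I_T\bigr)\to0 .$$
If $c_*>0$, then $P(\mathscr I_T)=\exp(-e^{T(c_*+o(1))})$. In the bargaining phase every point of $\mathcal B$ is weakly efficient, and for a generic game $\mathcal B$ is a single efficient point.

**Proof:** Fix $\delta>0$. Mix a point of $\mathcal B$ with a feasible point strictly above $m$, and round the frequencies. This gives a word of joint moves, of some length $\ell$, whose average payoff $w$ has $w>m$ and $c(w)\le c_*+\delta$. Repeat it to form a path of length $T$. The last $s$ periods of the path pay player $i$ at least $sw_i-\ell$.

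Require each label on the path to lie within $T^{-2}$ of the prescribed joint move. At each history that leaves the path by a unilateral deviation of a player $i$, with $s$ periods left, require $V^i\le sw_i+C_0$.

If the labels on the path were exactly pure, no deviation would gain more than $1+C_0+\ell$. Making them pure changes the expected payoff of any strategy by at most 1. So the requirements imply $\mathscr I_T$ for large $T$. They concern disjoint sets of labels, and there are at most $(|X|+1)T$ of them. Proposition 3 gives
$$P(\mathscr I_T)\ge\exp(-e^{T(c_*+3\delta)}).\tag{6}$$

Conversely, let $\bar V=(V^i_T/T)_i$. We have $\bar V\ge m$, and on $\mathscr I_T$ the vector $\bar V$ is within $o(1)$ of $W\in\mathcal F$. By compactness it is then within $o(1)$ of $\mathcal F_0$. So $c(\bar V)\ge c_*-o(1)$ on $\mathscr I_T$. With Proposition 2 and (6), this gives the formula for $P(\mathscr I_T)$.

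If also $\operatorname{dist}(W,\mathcal B)\ge\epsilon$, then $c(\bar V)\ge c_*+5\delta$ for some $\delta=\delta(\epsilon)>0$ and all large $T$. By Proposition 2 this has prior probability at most $N\exp(-e^{T(c_*+4\delta)})$. That is negligible compared with (6).

Finally, $\mathcal B=\{w\in\mathcal F:w\ge a\}$, where $a_i$ is the least number at least $m_i$ with $c_i(a_i)\le c_*$. If $c_*>0$, a feasible $w>a$ would have $c(w)<c_*$, which is impossible. If $c_*=0$, then $a=v$. So Lemma 1 applies in the bargaining phase. **QED**

Suppose that one pure punishment attains the minimum in (3) for all $\gamma$. Then $\psi'\le m_i$, so $c_i(w)=\gamma_i(v_i-w)$ below $v_i$. In that case $\mathcal B$ minimizes the largest weighted shortfall from the aspirations. This is a weighted form of the equal-loss bargaining solution [10], with the weights and the ideal point determined by the count.

**Example 1:** Take a Prisoner's Dilemma, with $u_{DC}>u_{CC}>u_{DD}>u_{CD}$ and $2u_{CC}>u_{DC}+u_{CD}$. Use the counting prior. The uniform distribution on a player's two best outcomes is allowed in (2), so
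$$v_i\ge(u_{DC}+u_{CC})/2>u_{CC}.$$
Every feasible payoff has $w_1+w_2\le2u_{CC}$, with equality only under mutual cooperation. By symmetry $\mathcal B=\{(u_{CC},u_{CC})\}$. So the share of pure equilibria that cooperate mutually in at least $(1-\epsilon)T$ periods tends to 1.

For the entropic prior, $v_i\ge EV_1=(u_{DC}+u_{DD})/2$. So the expected frequency of mutual cooperation tends to 1 whenever $u_{DC}+u_{DD}\ge2u_{CC}$. This includes the standard payoffs $5,3,1,0$.

### 4.2 The Boltzmann phase

In this phase Theorem 1 says only that payoffs are asymptotically at least $v$. For the counting prior we can find the whole distribution of play.

Let $p^*$ be the unique maximizer of $S(p)$ subject to $E_pu\ge v$. The constraints can be met strictly, so there are multipliers $\lambda_i\ge0$ with
$$p^*(x)\propto\exp\Bigl(\sum_i\lambda_iu^i(x)\Bigr).\tag{7}$$
Here $\lambda_i=0$ unless $E_{p^*}u^i=v_i$.

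**Theorem 2:** Under the assumptions of Section 2.2, take the counting prior and a game in the Boltzmann phase. Then the empirical distribution of joint moves converges to $p^*$ in posterior probability, and
$$P(\mathscr I_T)=|X|^{-T}e^{TS(p^*)+o(T)}.$$

**Proof:** Fix $\delta>0$. Perturb $p^*$ toward a distribution that pays more than $v$. The method of types then gives $\mu>0$, a length $\ell$, and at least $e^{\ell(S(p^*)-\delta)}$ words of that length, each paying every player $i$ at least $v_i+\mu$ on average.

Consider paths whose last $\ell\lfloor T/\ell\rfloor$ moves are a concatenation of these words. Each is the path of play with prior probability $|X|^{-T}$. Given the path, $\mathscr I_T$ holds for large $T$ if every unilateral deviation, with $s$ periods left after it, leads to a history with $V^i\le s(v_i+\mu)+C_0$. By Proposition 1, these independent events all occur with probability at least
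$$\prod_{s<T}\Bigl(1-\frac{2|X|}{C_0+\mu s}\Bigr)^{|X|}=T^{-O(1)}.$$
Hence $P(\mathscr I_T)\ge|X|^{-T}e^{T(S(p^*)-2\delta)}$.

For the converse, fix $\delta'>0$. By Proposition 1, the probability that some $V^i_T\le T(v_i-\delta')$ decays faster than exponentially. Outside that event, $\mathscr I_T$ forces the empirical distribution $p$ to satisfy $E_pu^i\ge v_i-2\delta'$ for all $i$.

Under the prior the path is uniform on $X^T$. So each $p$ has probability at most $|X|^{-T}e^{TS(p)}$, and there are polynomially many $p$. As $\delta'\to0$, the largest allowed entropy tends to $S(p^*)$. Among the $p$ at distance at least $\epsilon$ from $p^*$, the limit is strictly smaller. Both claims follow. **QED**

**Example 2:** Let all players have the same utility, with a unique maximizer. By (2) the game is in the Boltzmann phase. Play converges to the distribution proportional to $e^{\beta u}$, $\beta>0$, whose entropy is $\min_i\ln|X_{-i}|$. This has full support. So typical equilibria are inefficient under common interests, although they are efficient in the Prisoner's Dilemma.

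## 5 Subgame-perfect equilibria with bounded recall

### 5.1 Basic formulation

Now repeat the game forever, with limit-of-means payoffs. Let $\Omega=X^k$ be the set of **states**, each recording the last $k$ joint moves. A pure joint strategy with recall $k$ is a map $\sigma:\Omega\to X$ together with an initial state $\omega_0$. Let $W(\omega)$ be the long-run average payoff from state $\omega$.

The strategy is subgame perfect if from no state $\omega$ can any player $i$ earn more than $W_i(\omega)$. Deviations may use unlimited memory, and are evaluated by the upper limit of their average payoffs. There is no slack. The condition does not involve $\omega_0$.

In this section $P$ is the uniform distribution on maps $\sigma$, and $m$ is the vector of pure minmax values. Define
$$\Sigma_i(w)=\max\{S(p):E_pu^i\ge w\},\qquad \Sigma_*=\min_{w\in\mathcal F_0}\max_i\Sigma_i(w_i),$$
and let $\mathcal B'$ be the set of minimizers.

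The function $\Sigma_i$ is concave and continuous. It equals $\ln|X|$ up to the payoff of uniformly random play, and decreases strictly from there. The difference $\ln|X|-\Sigma_i(w)$ is the large-deviation rate for uniformly random play to pay $i$ at least $w$. So $\mathcal B'$ maximizes the smallest of these rates.

**Theorem 3:** Suppose that some feasible payoff is strictly above $m$, and that

1. some joint move $\hat x$ has $\max_{x_i}u^i(x_i,\hat x_{-i})=m_i$ for all $i$;
2. $\max_i\ln|X_{-i}|<\Sigma_*<\ln|X|$.

Draw a pure subgame-perfect equilibrium with recall $k$ uniformly at random. As $k\to\infty$, the distance of its payoff from $\mathcal B'$ tends to 0 in probability. Every point of $\mathcal B'$ is weakly efficient, and for a generic game $\mathcal B'$ is a single efficient point.

Condition 1 always holds for two players. The right inequality in condition 2 says that some point of $\mathcal F_0$ is strictly better for everyone than uniformly random play. When all players have equally many moves, the left inequality holds whenever no feasible payoff is at least the vector (2).

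**Example 3:** In the Prisoner's Dilemma of Example 1, $u_{CC}$ lies strictly between the payoff of uniformly random play and $v_i$. So both conditions hold, and $\mathcal B'=\{(u_{CC},u_{CC})\}$. The share of pure subgame-perfect equilibria with recall $k$ whose long-run frequency of mutual cooperation exceeds $1-\epsilon$ tends to 1.

### 5.2 Few constraints suffice for equilibrium

**Proposition 4:** Under the hypotheses of Theorem 3, for each $\delta>0$ and all large $k$,
$$P(\sigma\text{ is subgame perfect})\ge\exp(-e^{k(\Sigma_*+\delta)}).$$

**Proof:** Choose a word $g$, of length $\ell$ and average payoff $w>m$, and a number $\mu>0$ such that, for all $i$,
$$4\mu<w_i-m_i,\qquad \Sigma_i(w_i-\mu)\le\Sigma_*+\delta/2 .$$
Rotate $g$ so that its first letter is not $\hat x$.

A state is **high** if its $k$ moves pay some player $i$ more than $w_i-\mu$ on average. Otherwise it is **low**. A **track state** is a factor of length $k$ of the sequence $\cdots\hat x\hat x\hat x\,ggg\cdots$.

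For $k\ge2\ell$, a track state determines the next letter of that sequence. If its first $k-\ell+1$ letters all equal $\hat x$, the first other letter, if there is one, locates it. Otherwise the next letter repeats the one $\ell$ places back.

Let $R$ consist of the track states, the high states, and all states reached from high states by appending copies of $\hat x$. By the method of types, $|R|\le e^{k(\Sigma_*+\delta/2+o(1))}$. Let $\sigma$ follow the track on track states, and play $\hat x$ on the rest of $R$. From every state of $R$, play then joins the track and ends up repeating $g$.

Outside $R$, allow any values that lead every state into $R$. The restriction of a spanning tree directed toward $\hat x^k$ has this property. By tool (3), these maps $\sigma$ have total probability at least $|X|^{-k-|R|}$. All of them have $W(\omega)=w$ for every $\omega$. It remains to show that they are subgame perfect.

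Take any play in which only player $i$ deviates. Let $d_t\le1$ be her payoff at time $t$ minus $w_i$. Call a state **punishing** if it is high and not on the track. At such a state she earns at most $m_i$.

We claim that $\sum d_t\le\ell+1$ over any interval of times at which all states are high. Since $4\mu<w_j-m_j$ for all $j$, the last $2k/3$ letters of a high track state form a factor of $ggg\cdots$ when $k$ is large. Let $t<t'$ be consecutive track times in the interval.

If $t'-t>k/2$, the last $\ell$ moves before $t'$ were made at punishing states. They also form a full period of $g$, which contradicts $w_i>m_i$. So $t'-t\le k/2$, and the periodic stretches ending at $t$ and $t'$ overlap in at least $\ell$ letters. Consequently, play from the first track time up to the last is a factor of $ggg\cdots$, and contributes at most $\ell$. The last track time contributes at most 1, and the other times at most 0. This proves the claim.

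Given a time $t$, let $t'\le t$ be the latest time with a low state. If $t'\ge k$, then for large $k$
$$\sum_{\tau=t'-k}^{t-1}d_\tau\le-\mu k+\ell+2\le0 .$$
Repeat from $t'-k$. When there is no such $t'\ge k$, the remaining sum is at most $k+\ell+1$. So the partial sums of $d_t$ are bounded above, and the deviation earns at most $w_i$. **QED**

### 5.3 Many constraints are necessary

**Proposition 5:** Let $S(p)>\ln|X_{-i}|$ and $\epsilon>0$. Call a state **bad** if from it player $i$ cannot earn a long-run average of at least $E_pu^i-\epsilon$ against $\sigma_{-i}$. For large $k$,
$$P(\text{at least }\epsilon|\Omega|\text{ states are bad})\le\exp(-e^{k(S(p)-\epsilon)}).$$

**Proof:** Write $H=S(p)$ and $Y=X_{-i}$. The labels $\sigma_{-i}(\omega)$ are independent and uniform in $Y$. We show that typical labels allow profitable routes from almost every state, and that these routes are spread so thinly that many labels must change to block them.

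*Random routes.* Fix an integer $L\ge2$ with $L(H-\ln|Y|)\ge2H$, and let $n=(L+2)k$. On the positions $1,\dots,n$, let $f(t)=t+1$ for $t<n$, and $f(n)=2k+1$. The positions above $2k$ form the **loop**.

Draw independent letters $\xi_t$, uniform on $X$ for $t<2k$ and with law $p$ for $2k<t<n$. Let $\xi_{2k}$ and $\xi_n$ be two fixed, different letters. The **window** at $t$ is the state formed by the letters at $t,f(t),\dots,f^{k-1}(t)$.

Call $\xi$ **open** if, for every $t$, the label of the window at $t$ is the $Y$-component of $\xi_{f^k(t)}$. In that case player $i$ can steer play from the first window into the loop, and stay there forever.

Call $\xi$ **admissible** if

* (a) the loop pays her at least $E_pu^i-\epsilon$ on average;
* (b) for every interval $I$ of positions, the observed string $\xi_I$ has probability at most $e^{-H|I|+k^{2/3}}$;
* (c) no two of the $n$ windows agree in their first $\lfloor k/2\rfloor$ letters.

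Conditions (a) and (b) hold with probability tending to 1, by Hoeffding's inequality. For (c), follow two different positions under $f$. If they merge within the compared letters, then just before merging they read $\xi_{2k}\ne\xi_n$. Otherwise agreement requires equal letters at $k/6-O(1)$ disjoint pairs of random positions, which is exponentially unlikely. So $\xi$ is admissible with probability tending to 1.

An admissible route visits $n$ distinct states, so it is open with probability $|Y|^{-n}$.

*Overlaps.* Take two admissible routes $\xi,\xi'$ that share $J\ge1$ states. Both are open with probability $|Y|^{-2n+J}$ if their requirements are consistent, and with probability 0 otherwise. Let $A$ be the set of positions of $\xi'$ covered by its shared windows.

The starting positions of these windows give $|A|\ge J$. If $A$ misses part of the loop, then some shared window is followed by a position outside $A$. None of that window's last $k-1$ positions starts a shared window. Thus
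$$|A|\ge J+k-1\qquad\text{or}\qquad|A|\ge\max(J,Lk).\tag{8}$$

Divide the positions into $L+2$ stretches of length $k$. In each, keep the first and last shared window that starts there. These windows still cover $A$. Given $\xi$, there are only polynomially many ways to choose them and their matches in $\xi$. Each choice determines $A$, which is a union of boundedly many intervals, and determines $\xi'_A$.

If $\xi$ and $\xi'$ are independent, (b) bounds the probability of each choice, with $\xi'$ admissible, by $e^{-H|A|+o(k)}$. With (8) and the choice of $L$, this gives
$$\theta:=E\bigl[J\,|Y|^J;\ \text{both admissible}\bigr]\le e^{-Hk+o(k)}.\tag{9}$$

*Routes from almost every state.* For $\alpha\in\Omega$, let $Z_\alpha$ be $|Y|^n$ times the probability that $\xi$ is admissible and open, given $\sigma$ and given that its first window is $\alpha$. Averaging over $\sigma$ and a uniform $\alpha$, we have $EZ_\alpha\to1$.

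The second moment is the expectation of $|Y|^J$ over consistent admissible pairs that have the same first window and are otherwise independent. Each choice above now has probability at most $e^{-H(|A|-k)+o(k)}$. By (8), the pairs with $|A|\ge3k/2$ contribute $o(1)$.

If $|A|<3k/2$, every shared window of $\xi'$ starts at a position $t$ with $t-1<k/2$. Its first $\lfloor k/2\rfloor$ letters lie in $\alpha$, so by (c) it can match only window $t$ of $\xi$. The routes therefore agree for exactly $\tau<k/2$ letters after $\alpha$, and $J=\tau+1$. Consistency requires their next letters to differ only in player $i$'s component. These pairs contribute at most
$$\sum_{\tau\ge0}|X|^{-\tau}\cdot\frac1{|Y|}\Bigl(1-\frac1{|X_i|}\Bigr)\cdot|Y|^{\tau+1}=1 .$$
Hence $E(Z_\alpha-1)^2\to0$.

*Blocking the routes.* Let $\Lambda(\omega)$ be $|Y|^n$ times the probability, given $\sigma$, that $\xi$ is admissible, is open and visits $\omega$. Then $E\sum_\omega\Lambda(\omega)^2\le\theta$. So for large $k$, with probability at least $1/2$, both of the following hold:

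* $\|\Lambda\|_2^2\le4\theta$;
* $Z_\alpha\ge1/2$ for all but a fraction $\epsilon/2$ of the states $\alpha$.

Take such a $\sigma$, and any $\sigma'$ with at least $\epsilon|\Omega|$ bad states. An admissible route that is open for $\sigma$ and starts at a bad state of $\sigma'$ must visit a state where their labels differ. So the sum of $\Lambda$ over the states where the labels differ is at least $\epsilon/4$.

The distance in tool (2) from $\sigma$ to the event of the proposition is therefore at least $\epsilon/(8\sqrt\theta)$. That event has probability at most $2\exp(-\epsilon^2/(256\theta))$, and (9) completes the proof. **QED**

### 5.4 The selected payoff

**Proof of Theorem 3:** In a subgame-perfect equilibrium, $W(\omega)\in\mathcal F_0$ for every $\omega$. Fix $\epsilon>0$. By compactness, there is a $\delta>0$ with $\Sigma_*+4\delta<\ln|X|$ such that every $w\in\mathcal F_0$ at distance at least $\epsilon$ from $\mathcal B'$ has $\Sigma_i(w_i)\ge\Sigma_*+4\delta$ for some $i$.

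Define $a_i<a_i'$ by
$$\Sigma_i(a_i)=\Sigma_*+4\delta,\qquad \Sigma_i(a_i')=\Sigma_*+3\delta .$$
Let $p_i$ attain the maximum that defines $\Sigma_i(a_i')$. By condition 2, $S(p_i)>\ln|X_{-i}|$.

Suppose that $\sigma$ is subgame perfect, and that at least a fraction $\epsilon$ of the states have payoffs at distance at least $\epsilon$ from $\mathcal B'$. Then some player $i$ can earn at most $a_i$ from at least a fraction $\epsilon/N$ of the states. Apply Proposition 5 to $p_i$, with a tolerance smaller than $\epsilon/N$, $\delta$ and $a_i'-a_i$. The probability of such a $\sigma$ is at most $N\exp(-e^{k(\Sigma_*+2\delta)})$. By Proposition 4, this is a vanishing share of the equilibria. The initial state is uniform and independent of $\sigma$, so the convergence follows.

Finally, $\Sigma_*<\ln|X|$, so $\mathcal B'=\{w\in\mathcal F:w\ge a\}$ with $a_i=\max(m_i,\Sigma_i^{-1}(\Sigma_*))$. A feasible $w>a$ would have $\max_i\Sigma_i(w_i)<\Sigma_*$. So Lemma 1 applies. **QED**

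## 6 Discussion and Future Work

It is emphasized in [1] that a point prediction depends on the analyst's loss function. In the cases above where the posterior concentrates at one payoff, this dependence disappears. Every continuous loss on payoffs that is uniquely minimized at the truth has the same limiting Bayes-optimal prediction.

Dependence on the prior remains. The threat costs (4) and the entropies $\Sigma_i$ can select different points of the frontier, and duplicating a move can change the aspirations. In the bargaining phase, what the regular priors share is efficiency. The theorems describe what most equilibria look like, and make no claim that a learning process samples equilibria in this way.

Several cases are not settled here. For general regular priors in the Boltzmann phase, we show only that payoffs are asymptotically at least $v$. For bounded recall, we have not treated games that violate the conditions of Theorem 3. The most important remaining case is subgame perfection with discounting or with a finite horizon. There, unlike under the limit of means, a finite punishment is costly to those who carry it out.

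## Appendix: Historical context

The proposal to condition a prior over joint strategies on rationality is Wolpert's [1], and was developed with Bono [11]. At infinite rationality, [1] weights Nash equilibria by their prior probabilities, so that pure equilibria are equally likely. We use a bound on regret in place of its likelihood for finite rationality.

Several earlier papers count equilibria. J. Berg [12] studies the number and typical payoffs of equilibria in large random one-shot games. K. Berg and Kitti [13] describe and measure the set of equilibrium paths in discounted repeated games. Counting strategies instead gives weight to behavior off the path, which is the source of the bargaining phase. Stewart and Plotkin [14] study how the volumes of evolutionarily robust cooperative and defecting strategies vary with memory. Russell, Leung and Turrini [15] count stable sequences in a Prisoner's Dilemma with restarts. Arieli and Babichenko [16] obtain efficiency and bargaining solutions from backward induction with random payoffs. In our setting the game is fixed and the equilibrium is random.

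Efficient outcomes of repeated games have also been selected by perturbing the players' types [17], and by evolution [18, 19, 20]. Folk theorems with bounded memory are proved in [21]. Entropy constraints on the players' own randomization are studied by Neyman and Okada [22].

Doubly exponential lower tails for the maximum of a branching random walk are known from work of Chen and He [23]; see also [24]. Propositions 2 and 3 treat the recursion (1), which both maximizes and averages, and in which the cheapest punishment can vary along the tree.
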